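# The Exact Price of Constant Regret in Online CMDPs with Anytime Adversarial Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** Safe reinforcement learning must often handle constraints that change between episodes. For constrained Markov decision processes (CMDPs) with anytime adversarial constraints, Zhu et al. (2025) report that an accurate model and a fixed reward reduce the regret over $K$ episodes to $O(1)$, while their bound on the strong constraint violation remains $\tilde O(\sqrt K)$. We determine the optimal violation in this regime for every CMDP and every regret budget, up to factors that depend only on the CMDP. Let $D$ be the dimension of the set of occupancy measures. Constant regret costs $\Theta(\log\log K)$ violation if $D=2$ and $\Theta((\log K)^{1-2/D})$ if $D\ge3$. The same rates hold for every budget between $0$ and $K^{0.99}$, and bounded violation forces linear regret. If regret may not cancel across episodes, constant regret instead costs $\Theta(\log K)$ and $\Theta(K^{1/2-1/D})$, respectively. One algorithm attains all of these rates, and the lower bounds hold even when a strictly safe policy is known.

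## 1 Introduction

In applications such as robotics and resource allocation, the task and the dynamics can often be simulated accurately, while the safety requirements are discovered during deployment. CMDPs (Altman, 1999) with *anytime adversarial constraints* describe this situation. An adversary selects a cost function for each episode, and the learner sees it after acting. The benchmark is the best policy that is safe in all episodes. Safety is measured by the *strong violation*, under which safe episodes do not offset unsafe ones.

Zhu et al. (2025) introduced this problem and proposed the OMDPD algorithm, with $\tilde O(\sqrt K)$ regret and violation. They also asked what prevents better bounds, and identified model estimation as an obstacle. Their Remark 5.2 states that the regret falls to $O(1)$ when the reward is fixed and a perfect simulator is available. The violation bound does not improve. Since the constraints are then the only unknown, two questions remain.

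**RQ1:** Once estimation error is removed, how much violation does constant regret require? Can both be constant?

**RQ2:** How much of the answer depends on letting regret cancel across episodes?

| Result | Regret | Strong violation, $D=2$ | Strong violation, $D\ge3$ |
|---|---|---|---|
| Zhu et al. (2025), with simulator | $O(1)$ | $\tilde O(\sqrt K)$ | $\tilde O(\sqrt K)$ |
| Sarkar & Sinha (2026)† | $O(\sqrt K)$ | $O(\sqrt K)$ | $O(\sqrt K)$ |
| Balasundaram et al. (2026a)† | $O(\sqrt K)$ | $O(K^{1/3})$ | N/A |
| **This paper** | any budget in $[0,K^{0.99}]$ | $\Theta(\log\log K)$ | $\Theta((\log K)^{1-2/D})$ |
| **This paper** | $1$, no cancellation | $\Theta(\log K)$ | $\Theta(K^{1/2-1/D})$ |

*Table 1. Dependence on $K$ when the model is known. †: these results also allow time-varying objectives.*

We answer both questions with matching bounds. Our contributions are the following.

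- **The full regret–violation frontier.** With regret budget $R$, the optimal violation has order $\sum_{i\le N}i^{-2/D}$, where $N\approx\log(K/(1+R))$. The $\tilde O(\sqrt K)$ bound can therefore be made sublogarithmic. It cannot be made constant, even for a three-armed bandit with known rewards.
- **The role of cancellation.** Without cancellation, the same formula holds with $N\approx\sqrt{K/R}$ for $R\ge1$. At constant regret the exponent of $K$ tends to $1/2$ as the CMDP grows. Under this stricter notion, the square root is the best power that holds for all CMDPs.

## 2 More Related Work

With a known model, our problem is a case of online convex optimization with adversarial constraints. Sinha & Vaze (2024) obtain $O(\sqrt K)$ regret and $\tilde O(\sqrt K)$ violation, with a lower bound whose dimension grows with $K$. Lekeufack & Jordan (2024) add predictions. Table 1 lists improvements in fixed dimension, and Balasundaram et al. (2026b) prove a lower bound for one projection algorithm. The lower bounds of Aggarwal (2026) rely on noisy constraint values. We know of no published lower bound that grows with $K$ in fixed dimension, under exact feedback, and for all algorithms. Yu et al. (2026) treat adversarial constraints in linear CMDPs. Efroni et al. (2020) and Müller et al. (2024) study regret without cancellation under stochastic constraints.

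Several of our tools are borrowed. The algorithm combines centroid cuts (Grünbaum, 1960) with level sets, as in Lemaréchal et al. (1995). Enlarging the feasible set by a ball comes from contextual search (Liu et al., 2021). The use of Steiner points comes from nested convex body chasing (Bubeck et al., 2020). Packing caps of an enlarged body is classical in convex approximation (Dudley, 1974). The new ingredients are the rule that moves the level, a packing inequality that gains one dimension from the fixed reward, and the lower-bound constructions.

## 3 Preliminaries

**Notation.** We write $[x]^+=\max\{x,0\}$ and use $\|\cdot\|$ for the Euclidean norm. The closed unit ball is $\mathbb B$, and $\mathbb B(c,\xi)=c+\xi\mathbb B$. For $t>0$, let
$$\Gamma_D(t)=\sum_{i=1}^{\lceil t\rceil}i^{-2/D}.$$
For integers $n\ge1$, $\Gamma_D(n)$ has order $\log(2n)$ if $D=2$ and $n^{1-2/D}$ if $D\ge3$. Also $\Gamma_D(mn)\le m\Gamma_D(n)$ for integers $m\geq1$.

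The CMDP has $S$ states, $A$ actions and horizon $H$. Its initial distribution, transition kernel and mean reward $\bar r\in[0,1]^{SAH}$ are known. We identify a policy with its occupancy measure $q$. These measures form a polytope $\mathcal Q$ (Altman, 1999), of dimension
$$D=(A-1)\cdot\#\{(s,h): s\text{ is reachable at step }h\}.$$
Indeed, each reachable pair contributes $A$ variables and one independent flow equation, and the uniform policy makes all these variables positive.

In episode $k$ the learner plays $q_k\in\mathcal Q$ and then observes the cost $d_k\in[-1,1]^{SAH}$. A cost sequence is *admissible* if some $q\in\mathcal Q$ satisfies $d_k^\top q\le0$ for all $k$. Let $q^*$ maximize $\bar r^\top q$ among such points. Following Zhu et al. (2025), define
$$\mathrm{Regret}(K)=\sum_{k=1}^K\bar r^\top(q^*-q_k),\qquad \mathrm{Violation}(K)=\sum_{k=1}^K[d_k^\top q_k]^+ .$$
The regret without cancellation is $\mathrm{Regret}^+(K)=\sum_k[\bar r^\top(q^*-q_k)]^+$.

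Consider all randomized algorithms whose expected regret is at most $R$ on every admissible sequence. Let $\mathcal V(K,R)$ be the infimum of their worst-case expected violation. Define $\mathcal V^+(K,R)$ in the same way using $\mathrm{Regret}^+$.

## 4 Main Algorithm

### 4.1 Normalized Coordinates

By John's theorem (Schneider, 2014), there are affine coordinates $z=(x,y)\in\mathbb R^{D-1}\times\mathbb R$ in which $D^{-1}\mathbb B\subseteq\mathcal Q\subseteq\mathbb B$. After a rotation, the reward equals $r_0+\kappa y$ with $0\le\kappa\le DH$. We call $y$ the *height*. The cost $g_k(z)=d_k^\top q$ is affine and satisfies $|g_k|\le H$ on $\mathcal Q$, so it is Lipschitz with constant $L=DH$.

A nonempty compact convex set $E$ with support function $h_E$ has Steiner point $\mathrm{st}(E)=D\int h_E(u)\,u\,du$. The integral is against the uniform probability measure on the unit sphere.

### 4.2 Funded Level Sets

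The algorithm plays near the centroid of the top layer of the feasible set. A thin layer earns more reward, but the adversary can remove it more often. Suppose that the best feasible height drops by $\Delta$ after episode $t$. The regret of the earlier episodes then falls by $\kappa t\Delta$. The algorithm spends this saving on a thicker layer. The thickness is reduced at fixed checkpoints, so the saving is never overspent.

> **Algorithm 1: Funded Level Sets (FLS)**
>
> **Input:** an integer $N\ge1$ and a set $\mathcal T$ of at most $N$ checkpoints.
>
> Set $\xi=2^{-N}$, $\sigma_1=1/N$ and $F=\mathcal Q$. For epochs $j=1,2,\dots$, until $K$ episodes have been played:
>
> 1. Set $F_j=F$ and $v_j=\max_{F_j}y$. Let $c_j$ be the centroid of $P_j=(F_j+\xi\mathbb B)\cap\{y\ge v_j-\sigma_j\}$.
> 2. In each episode $k$ of the epoch, play $z_k=\mathrm{st}(F\cap\mathbb B(c_j,\xi))$ and then replace $F$ by $F\cap\{g_k\le0\}$.
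> 3. End the epoch when $F\cap\mathbb B(c_j,\xi)=\emptyset$ or $k\in\mathcal T\cup\{K\}$. In the first case, call the epoch *cut*.
> 4. Set $\Delta_j=v_j-\max_Fy$ and $\sigma_{j+1}=\min\{1/N,\ \sigma_j+\Delta_j/2\}$. If $k\in\mathcal T$, divide $\sigma_{j+1}$ by $4$.

Step 2 is well defined because $c_j\in F_j+\xi\mathbb B$. Every point played satisfies all earlier constraints. In epoch $j$,
$$v_j-\sigma_j-\xi\le y(z_k)\le v_j.\tag{1}$$

### 4.3 Checkpoints and Lifting

We use two schedules.

- **Geometric:** $\mathcal T=\{T,2T,4T,\dots,2^{N-1}T\}$, with $T=\lceil K2^{-N}\rceil$.
- **Arithmetic:** $\mathcal T=\{T,2T,3T,\dots,NT\}$, with $T=\lceil K/N\rceil$.

For very small regret budgets we also *lift* $z_k$ by an amount $h_k\ge0$. That is, we play a nearby point of height $\min\{y(z_k)+h_k,\max_{\mathcal Q}y\}$ and leave the state of FLS unchanged.

To find this point, let $\gamma>0$ be the gap between the two largest distinct heights of vertices of $\mathcal Q$. Write $z_k$ as a mixture of a point $z'$ of the top face and a point in the hull of the other vertices. Moving toward $z'$ gains height at least $\gamma/2$ per unit length. Hence lifting adds at most $(2L/\gamma)\sum_kh_k$ to the violation.

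## 5 Main Result

**Theorem 5.1.** *Fix any CMDP with $D\ge2$ in which not all policies have the same reward. For all $K\ge1$ and $0\le R\le K$,*
$$\mathcal V(K,R)=\Theta\big(\Gamma_D(N_0)\big),\qquad N_0=\ln\Big(2+\frac K{1+R}\Big),$$
$$\mathcal V^+(K,R)=\Theta\big(\Gamma_D(N_+)\big),\qquad N_+=\min\Big\{\sqrt{K/R},\ K^{\frac D{2D-2}}\Big\}.$$
*Here $K/0=\infty$, and the implied constants depend only on the CMDP.*

The upper bounds are deterministic, so they also hold against adaptive adversaries. The lower bounds use cost sequences fixed in advance. Among CMDPs with at least two actions, the condition $D\ge2$ excludes only the two-armed bandit.

**Remark 5.2 (Explicit constants and simulators).** Take the geometric schedule with $N=\lceil\log_22K\rceil$ and no lifting. Lemmas 5.8 and 5.9 then give regret at most $3DH$ and violation $O(D^3H\,\Gamma_D(N))$, with an absolute constant. These two bounds also hold when $D=1$ or $\kappa=0$.

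It is enough to have a model in which all reward and cost values are accurate to within $1/K$. Run FLS in that model with each constraint relaxed by $1/K$. The optimal policy stays feasible, and each bound increases by at most $2$. With high probability, the empirical model from $\tilde O(\mathrm{poly}(S,A,H)K^2)$ simulator calls has this accuracy. Its dimension is at most $D$.

**Remark 5.3 (Slater's condition).** All hard sequences in Lemma 5.10 share one strictly safe policy with a constant margin. Giving that policy to the learner therefore does not reduce the growth in $K$. In particular, violation bounded independently of $K$ forces regret $\Omega(K)$.

### 5.1 Sketch of the Theoretical Analysis

We use two standard facts.

**Fact 5.4 (Grünbaum, 1960).** A closed halfspace containing the centroid of a convex body contains at least a $1/e$ fraction of its volume.

**Fact 5.5 (Schneider, 2014; Bubeck et al., 2020).** We have $\mathrm{st}(E)\in E$. If $E_0\supseteq\dots\supseteq E_n$ are nonempty compact convex subsets of a ball of radius $\xi$, then
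$$\sum_i\|\mathrm{st}(E_i)-\mathrm{st}(E_{i+1})\|\le D\int(h_{E_0}-h_{E_n})\,du\le D\xi .$$

By Fact 5.5, the violation is negligible except in the last episodes of cut epochs. The first lemma shows that there are few of these.

**Lemma 5.6.** *FLS has at most $46DN$ cut epochs.*

The second lemma shows that these episodes cannot all have large violation. It uses the fixed reward through (1), which makes the heights played almost monotone.

**Lemma 5.7.** *Let $x_1,\dots,x_{M+1}$ and $u_1,\dots,u_M$ lie in the unit ball of $\mathbb R^{D-1}$, and let $1\ge y_1\ge\dots\ge y_{M+1}\ge-1$. Suppose that*
$$\delta_i\le\langle u_i,x_i-x_j\rangle+y_i-y_j\qquad\text{for all }i<j.\tag{2}$$
*Then $\sum_{i\le M}[\delta_i]^+\le C\,\Gamma_D(M)$ for an absolute constant $C$.*

For the lower bounds, we construct sequences on which Lemma 5.7 is tight and force the learner to follow them. All lemmas are proved in the appendices.

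### 5.2 Upper Bounds on Violation and Regret

**Lemma 5.8.** *Without lifting, FLS has $\mathrm{Violation}(K)\le CD^3H\,\Gamma_D(N)$ for an absolute constant $C$.*

**Lemma 5.9.**

*(a) With the geometric schedule, $\mathrm{Regret}(K)\le3\kappa\lceil K2^{-N}\rceil$. If $2^N\ge K$, lifts computed online with $\sum_kh_k\le3$ give $\mathrm{Regret}(K)\le0$.*

*(b) With the arithmetic schedule and $N\le K$, $\mathrm{Regret}^+(K)\le6\kappa K/N^2$. Lifts computed online with $\sum_kh_k\le6K/N$ give $\mathrm{Regret}^+(K)=0$.*

### 5.3 Lower Bounds on Violation

For the lower bounds we rescale the coordinates so that $\mathcal Q\supseteq\{\|x\|\le1,\ |y|\le4\}$. The reward becomes $r_0+\kappa_1y$ with $\kappa_1>0$.

A *roof* is an affine function $\ell(x)$ with slope at most $1$ and $|\ell(0)|\le3$. On $\mathcal Q$, the coordinates and the constant $1$ are linear functions of $q$. Hence there is $\kappa_2>0$ such that $\pm\kappa_2(y-\ell(x))$ is a valid cost for every roof $\ell$. To *issue* $\ell$ means to use the cost $\kappa_2(y-\ell(x))$.

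A *staircase* of length $n$ consists of vectors $x_j,u_j$ in the unit ball of $\mathbb R^{D-1}$, heights $0\ge y_1\ge\dots\ge y_n\ge-1$, and numbers $\delta_j,\theta_j\in(0,1]$, such that (2) holds and
$$\theta_i\langle u_i,x_i-x_j\rangle\le y_i-y_j\qquad\text{for all }i<j.\tag{3}$$
The adversary cannot change the reward, but a roof of small slope $\theta_j$ draws the learner in direction $u_j$. A second roof then cuts off the learner's point. Conditions (2) and (3) ensure that both roofs leave all later points feasible.

**Lemma 5.10.** *Given a staircase, let $\rho=R/\kappa_1$, $G=\frac12\sum_j\delta_j$ and $\epsilon_j=\theta_j\delta_j/4$.*

*(a) Suppose that $|y_j|\le\Lambda\epsilon_j$ for all $j$, where $\Lambda\ge1$ is an integer, and that $K\ge(\Lambda+1)^n\lceil(\rho+G)/\min_j\epsilon_j\rceil$. Then $\mathcal V(K,R)\ge\kappa_2G$.*

*(b) If $K\ge\sum_j\lceil(\rho+\delta_j)/\epsilon_j\rceil$, then $\mathcal V^+(K,R)\ge\kappa_2G$.*

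The next two lemmas supply the staircases.

**Lemma 5.11.** *For $D=2$ and $n=4^J$, there is a staircase of length $n$ with $\theta_j=1/n$, $\delta_j\ge1/(9n)$ and $\sum_j\delta_j\ge J/12$.*

**Lemma 5.12.** *For $D\ge3$ there is $C_D\ge1$ with the following property. For every $n$, there are vectors $x_j,u_j$ $(j\le n)$ in the unit ball of $\mathbb R^{D-1}$, a number $\delta\in[n^{-2/D}/C_D,\ n^{-2/D}]$, and numbers $0\le Z_1\le\dots\le Z_n\le C_Dn$ such that*
$$\delta\le\langle u_i,x_i-x_j\rangle\le\delta\,(Z_j-Z_i)\qquad\text{for all }i<j.$$

### 5.4 Proof of the Main Theorem

In this subsection, $c$ and $C$ are positive constants that depend only on the CMDP.

**Upper bound on $\mathcal V$.** Use the geometric schedule. If $R\ge6\kappa$, take the least $N\ge1$ with $6\kappa K2^{-N}\le R$. By Lemma 5.9(a), the regret is at most $R/2+3\kappa\le R$. If $R<6\kappa$, take $N=\lceil\log_22K\rceil$ and lift, which adds $O(1)$ violation. In both cases $N=O(N_0)$, and Lemma 5.8 gives the bound.

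**Upper bound on $\mathcal V^+$.** Let $N_1=\lceil\sqrt{6\kappa K/R}\rceil$ and $N_2=\lceil K^{D/(2D-2)}\rceil\le K$. Use the arithmetic schedule with $N=\min\{N_1,N_2\}=O(N_+)$. If $N=N_1$, Lemma 5.9(b) gives $\mathrm{Regret}^+(K)\le R$. Otherwise we lift. This adds $O(K/N_2)$ violation, and $K/N_2\le N_2^{1-2/D}\le\Gamma_D(N_2)$. Lemma 5.8 again gives the bound.

**Lower bounds for bounded $N_0$ or $N_+$.** Use $\kappa_2(1+y)$ or $\kappa_2(1-y)$ as the first cost, followed by zero costs. Both sequences are admissible, and one of them gives expected violation at least $\kappa_2$. We may therefore assume that $N_0$, respectively $N_+$, exceeds a large constant.

**Lower bounds for $D=2$.** The staircase of Lemma 5.11 has $\epsilon_j\ge1/(36n^2)$ and $G\ge(\log_4n)/24$. Lemma 5.10(a) applies with $\Lambda=36n^2$ whenever $K\ge(1+\rho)e^{Cn^2}$. Lemma 5.10(b) applies whenever $K\ge36n^3\rho+5n^2$. Take $n$ to be the largest power of $4$ below $c\sqrt{N_0}$, respectively $c\sqrt{N_+}$. This gives $\mathcal V=\Omega(\log N_0)$ and $\mathcal V^+=\Omega(\log N_+)$.

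**Lower bounds for $D\ge3$.** Take the vectors of Lemma 5.12 and set $\delta_j=\delta$, so that $G\ge cn^{1-2/D}$. Condition (2) holds for any nonincreasing heights.

For $\mathcal V$, set $\theta_j=e^{Z_j-Z_n}$ and $y_j=-\delta\theta_j$. Condition (3) holds because
$$(y_i-y_j)/\theta_i=\delta(e^{Z_j-Z_i}-1)\ge\delta(Z_j-Z_i).$$
We have $|y_j|=4\epsilon_j$ and $\epsilon_j\ge\delta e^{-C_Dn}/4$. Lemma 5.10(a) therefore applies with $\Lambda=4$ whenever $K\ge(1+\rho)e^{Cn}$. Take $n=\lfloor cN_0\rfloor$.

For $\mathcal V^+$, set $y_j=-Z_j/(C_Dn)$ and $\theta_j=1/(C_Dn\delta)\le1$. Then (3) holds and $\epsilon_j=1/(4C_Dn)$. Lemma 5.10(b) applies whenever $K\ge8C_Dn^2(\rho+n^{-2/D})$. Take $n=\lfloor cN_+\rfloor$. ∎

## 6 Conclusion

We determined the regret–violation frontier that remains once estimation error is removed from CMDPs with anytime adversarial constraints. Constant regret is compatible with sublogarithmic violation but not with bounded violation. Without cancellation in the regret, the price is polynomial as soon as $D\ge3$.

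The results are sharp in $K$ and $R$ for each fixed CMDP. They do not identify the best dependence on $S$, $A$ and $H$. FLS also uses exact centroids and Steiner points, and we make no claim about its running time.

## A Lemmas for the Upper Bounds

Let $J$ be the number of epochs. Define $F_{J+1}$, $v_{J+1}$ and $P_{J+1}$ by Step 1, so that $v^*:=v_{J+1}$ is the height of $q^*$. Note that $\sum_j\Delta_j\le2$ and $0<\sigma_j\le1/N$.

### A.1 Proof of Lemma 5.6

Let $\lambda_j=1+3\Delta_j/(2\sigma_j)$ and
$$P_j'=(F_j+\xi\mathbb B)\cap\{y\ge v_j-\lambda_j\sigma_j\}.$$
Since $\sigma_{j+1}\le\sigma_j+\Delta_j/2$, this set contains both $P_j$ and $P_{j+1}$. Shrinking $P'_j$ by the factor $\lambda_j$ toward a highest point of $F_j$ maps it into $P_j$. Hence
$$\mathrm{vol}(P_{j+1})\le\mathrm{vol}(P'_j)\le\lambda_j^D\,\mathrm{vol}(P_j).$$

If epoch $j$ is cut, then $c_j\notin F_{j+1}+\xi\mathbb B$, so some closed halfspace contains $c_j$ and misses $P_{j+1}$. Fact 5.4 gives
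$$\mathrm{vol}(P_{j+1})\le(\lambda_j^D-1/e)\,\mathrm{vol}(P_j)\le(1-1/e)\,\lambda_j^{2D}\,\mathrm{vol}(P_j).$$
The last step uses $t-1/e\le(1-1/e)t^2$ for $t\ge1$.

We next bound the total growth. Let $\sigma'_j=\min\{1/N,\sigma_j+\Delta_j/2\}$. Then $\sigma_j+\Delta_j/2\le\sigma_j'(1+N\Delta_j/2)$, so
$$\tfrac13\ln\lambda_j\le\ln\Big(1+\frac{\Delta_j}{2\sigma_j}\Big)\le\ln\frac{\sigma'_j}{\sigma_j}+\frac{N\Delta_j}2 .$$
We have $\sigma_j'=4\sigma_{j+1}$ at checkpoints and $\sigma'_j=\sigma_{j+1}$ otherwise. Since $\sigma_{J+1}\le\sigma_1$, summing gives $\sum_j\ln\lambda_j\le3(N\ln4+N)\le9N$.

Finally, $P_1\subseteq2\mathbb B$, and $P_{J+1}$ contains a half-ball of radius $\xi$. The number $M$ of cut epochs therefore satisfies
$$M\ln\frac e{e-1}\le18DN+D\ln\frac2\xi+\ln2\le21DN .$$
Thus $M\le46DN$. ∎

### A.2 Proof of Lemma 5.7

If $\delta_i>4\|u_i\|$, then (2) with $j=i+1$ gives $y_i-y_{i+1}\ge\delta_i/2$. Such indices contribute at most $4$ in total. This already proves the case $D=1$, where $u_i=0$.

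It remains to treat indices with $0<\delta_i\le4\|u_i\|$. Assign $i$ to the *class* $\theta\in\{1,\frac12,\frac14,\dots\}$ for which $\theta/2<\|u_i\|\le\theta$. Split each class into $2/\theta$ *cells* by partitioning the height range $[-1,1]$ into intervals of length $\theta$.

Fix a cell with heights in $[y^0,y^0+\theta]$. For $i$ in this cell, put
$$\hat u_i=\frac{u_i}{\|u_i\|},\qquad \varrho_i=4+\frac{2(y_i-y^0)}\theta\in[4,6],\qquad t_i=\frac{\delta_i}\theta\le4 .$$
For $i<j$ in the cell, dividing (2) by $\|u_i\|$ and using $y_i\ge y_j$ gives
$$\langle\hat u_i,x_i-x_j\rangle+\varrho_i-\varrho_j\ge t_i .$$
So the cap $\{x\in\mathbb B(x_i,\varrho_i):\langle\hat u_i,x-x_i\rangle>\varrho_i-t_i\}$ misses every later ball $\mathbb B(x_j,\varrho_j)$ of the cell. The caps are therefore disjoint. All of them lie in the ball of radius $7$ in $\mathbb R^{D-1}$.

Let $\omega_m$ be the volume of the unit ball of $\mathbb R^m$. Cap $i$ contains a cone of height $t_i$ and base radius $2\sqrt{t_i}$, whose volume is $2^{D-2}\omega_{D-2}\,t_i^{D/2}/(D-1)$. Since $\omega_{D-1}\le2\omega_{D-2}$, comparing volumes gives $\sum_it_i^{D/2}\le7^D$ within the cell. Summing over the cells of a class,
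$$\sum_{i\text{ in class }\theta}\delta_i^{D/2}\le2\cdot7^D\,\theta^{D/2-1}.$$

If $D\ge3$, the sum over all classes is at most $7^{D+1}$. Hölder's inequality then bounds the remaining $\sum_i\delta_i$ by $7^3M^{1-2/D}$.

If $D=2$, each class contributes at most $98$. There are at most $\lceil\log_2M\rceil$ classes with $\theta>1/M$. In the other classes $\delta_i\le4/M$, so together they contribute at most $4$. ∎

### A.3 Proof of Lemma 5.8

First consider an episode after which $F\cap\mathbb B(c_j,\xi)$ is still nonempty. The Steiner point $z'$ of this set satisfies $g_k(z')\le0$, so $[g_k(z_k)]^+\le L\|z_k-z'\|$. By Fact 5.5, such episodes contribute at most $LD\xi$ per epoch. There are at most $46DN+N+1\le48DN$ epochs, and $N\xi\le1/2$. The total is at most $24LD^2$.

The remaining episodes $k_1<\dots<k_M$ end the cut epochs. Let $x_i$ be the horizontal coordinate of $z_{k_i}$, and let $y_i$ be the value $v_j$ of its epoch. Let $Lu_i$ be the horizontal part of $\nabla g_{k_i}$, and let $(x_{M+1},y_{M+1})$ be the point $q^*$.

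The constraint $g_{k_i}\le0$ holds at every later point played and at $q^*$. By (1), the heights of the $i$th and $j$th points differ by at most $y_i-y_j+2/N$. Therefore
$$g_{k_i}(z_{k_i})/L\le\langle u_i,x_i-x_j\rangle+y_i-y_j+2/N\qquad(i<j).$$
Apply Lemma 5.7 with $\delta_i=g_{k_i}(z_{k_i})/L-2/N$. These episodes contribute at most $L(2M/N+C\Gamma_D(M))$, which is $O(LD\,\Gamma_D(N))$ by Lemma 5.6. Since $L=DH$, the claim follows. ∎

### A.4 Proof of Lemma 5.9

Let $j(k)$ be the epoch of episode $k$, and let $t_j$ be the last episode of epoch $j$.

**(a)** Let $\nu(t,k)$ count the checkpoints in $[t,k)$, and put $e_k=4^{-\nu(1,k)}/N$. The thickness equals its cap $1/N$ until episode $T$, so earlier increments have no effect. Unrolling Step 4 gives
$$0\le\sigma_{j(k)}-e_k\le\frac12\sum_{j:\,T\le t_j<k}\Delta_j4^{-\nu(t_j,k)} .$$
Suppose that $2^{b-1}T\le t_j<2^bT$ with $b\ge1$. Summed over $k$, the contribution of epoch $j$ to the right side is at most
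$$\frac{\Delta_j}2\sum_{i\ge0}4^{-i}\,2^{b-1+i}\,T\le t_j\Delta_j .$$
Consequently,
$$\sum_k(\sigma_{j(k)}-e_k)\le\sum_jt_j\Delta_j=\sum_k(v_{j(k)}-v^*).\tag{4}$$
Combining (1) and (4),
$$\sum_k\big(v^*-y(z_k)\big)\le\sum_k(e_k+\xi)\le\tfrac32T+T\le3T .$$
This proves the first claim.

If $2^N\ge K$, then $T=1$. Lift by $h_k=e_k+\xi$, so that $\sum_kh_k\le3$. The lifted height is at least $v_{j(k)}-(\sigma_{j(k)}-e_k)$, and (4) shows that the regret is nonpositive.

**(b)** Now the thickness is divided by $4$ every $T$ episodes, and $T\le2K/N$. Unrolling Step 4 from any epoch $j_0$ gives
$$\sum_{k:\,j(k)\ge j_0}\sigma_{j(k)}\le\frac43T\Big(\frac1N+\frac{v_{j_0}-v^*}2\Big).\tag{5}$$
By (1), we always have $v^*-y(z_k)\le\sigma_{j(k)}+\xi$. While $v_{j(k)}>v^*+1/N$, we have $v^*-y(z_k)\le\xi$. Apply (5) to the first epoch with $v_{j_0}\le v^*+1/N$, if there is one. This gives
$$\sum_k[v^*-y(z_k)]^+\le2T/N+K2^{-N}\le6K/N^2 .$$

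For the second claim, lift by $h_k=\sigma_{j(k)}+\xi$. Every lifted height is at least $v^*$. Inequality (5) with $j_0=1$ gives $\sum_kh_k\le\frac83T+K2^{-N}\le6K/N$. ∎

## B Lemmas for the Lower Bounds

### B.1 Proof of Lemma 5.10

**Reduction to deterministic learners.** Replace $q_k$ by its expectation, which is a function of $d_1,\dots,d_{k-1}$. This preserves the expected regret. By convexity, it does not increase the expected violation or the expected $\mathrm{Regret}^+$. Against the resulting deterministic learner, we may build a fixed sequence one episode at a time, knowing the point $(x^k,y^k)$ before choosing $d_k$. We measure regret in units of $\kappa_1$ and violation in units of $\kappa_2$.

**The adversary.** Define the roofs
$$\tau_j(x)=y_j+\theta_j\langle u_j,x-x_j\rangle,\qquad \ell_j(x)=y_j-\delta_j-\langle u_j,x-x_j\rangle .$$
The adversary runs phases $j=1,\dots,n$, with time limits $n_j$ chosen below. In each episode of phase $j$, it issues $\ell_j$ if
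$$\min\{y^k,\tau_j(x^k)\}\ge y_j-\epsilon_j,\tag{6}$$
and it issues $\tau_j$ otherwise. The phase is *completed* once the violation incurred within it reaches $\delta_j/2$. If this has not happened after $n_j$ episodes, the phase *times out*, and the adversary issues the constant roof $y_j$ until episode $K$. After completing phase $n$, it issues the constant roof $y_n$.

If (6) holds, then $\langle u_j,x^k-x_j\rangle\ge-\delta_j/4$, so $\ell_j(x^k)\le y_j-3\delta_j/4$. Also $y^k\ge y_j-\delta_j/4$. Thus issuing $\ell_j$ completes the phase at once.

**Admissibility.** For $i<j$, conditions (2) and (3) say that $\ell_i(x_j)\ge y_j$ and $\tau_i(x_j)\ge y_j$. If phase $j$ times out, the point $(x_j,y_j)$ is therefore feasible throughout, and the optimal height is at least $y_j$. If all phases are completed, the point $(x_n,y_n-\delta_n)$ is feasible and the violation is at least $G$. In either case, $(0,-4)$ satisfies every constraint with margin at least $1$, as claimed in Remark 5.3.

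It remains to consider a timeout in some phase $j$. Let $m_k$ be $y^k$ minus the violation of episode $k$. Equivalently, $m_k$ is the smaller of $y^k$ and the issued roof at $x^k$. Then:

- $m_k\le0$ before phase $j$;
- $m_k<y_j-\epsilon_j$ in the $n_j$ episodes of phase $j$;
- $m_k\le y_j$ afterwards.

**(a)** Let $B=\lceil(\rho+G)/\min_j\epsilon_j\rceil$ and $T_0=0$. Set $n_j=B+\Lambda T_{j-1}$ and $T_j=T_{j-1}+n_j$. Then $T_n\le B(\Lambda+1)^n\le K$, so all phases fit. After a timeout in phase $j$,
$$\mathrm{Regret}+\mathrm{Violation}\ge\sum_k(y_j-m_k)\ge n_j\epsilon_j-|y_j|T_{j-1}\ge B\epsilon_j\ge\rho+G .$$
The regret is at most $\rho$, so the violation is at least $G$.

**(b)** Set $n_j=\lceil(\rho+\delta_j)/\epsilon_j\rceil$. All phases fit by assumption. After a timeout in phase $j$, the episodes of that phase alone give
$$\mathrm{Regret}^+\ge n_j\epsilon_j-\delta_j/2>\rho .$$
This contradicts the learner's guarantee. Hence all phases are completed, and the violation is at least $G$. ∎

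### B.2 Proof of Lemma 5.11

For an integer $t\ge0$ with base-4 expansion $t=\sum_lt_l4^l$, put $W(t)=\sum_lt_l2^l$. We need two properties.

First, $W(s+t)\le W(s)+W(t)$, because each carry replaces $4\cdot2^l$ by $2^{l+1}$.

Second, $W(t)\le3\sqrt t$. To see this, write $t=a4^l+t'$ with $1\le a\le3$ and $t'<4^l$. By induction, $W(t')\le3\sqrt{t'}\le3\cdot2^l$. Hence
$$W(t)^2\le(a^2+6a)4^l+9t'\le9t .$$

Index the staircase by $i=0,\dots,n-1$. Let $m=m(i)$ be the number of trailing digits of $i$ equal to $3$. Define
$$x_i=\frac{W(i)}{3\sqrt n},\qquad y_i=-\frac in,\qquad \delta_i=\frac{4^m}{9n},\qquad \theta_i=\frac1n .$$
Set $u_i=2^{m+1}/(3\sqrt n)$ if $m\ge2$, and $u_i=0$ otherwise.

All $x_i$ and $u_i$ lie in $[0,1]$, so (3) holds. If $m\le1$, then (2) holds because $\delta_i\le1/n$. If $m\ge2$, then
$$W(i+1)-W(i)=2^m-3(2^m-1)\le-2^m .$$
For $j=i+1+t$, the two properties and the AM–GM inequality give
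$$W(j)-W(i)\le-2^m+3\sqrt t\le-2^{m-1}+9t\,2^{-m-1}.$$
Multiplying by $2^{m+1}/(9n)$ yields $u_i(x_j-x_i)\le-\delta_i+t/n$, which implies (2).

Finally, each value $m\in\{0,\dots,J-1\}$ occurs for $\frac34n4^{-m}$ indices, and so contributes $1/12$ to $\sum_i\delta_i$. ∎

### B.3 Proof of Lemma 5.12

We subtract many small bumps from a convex function. Their order is chosen so that the function stays convex and the bumps move slowly on average. The tangent planes then give the points $x_i$. All constants in this proof depend only on $D$.

**A refinable bump.** Let $m=D-2\ge1$ and $b=4^m$. Let $\phi_1$ be the quadratic B-spline, which is the threefold convolution of $\mathbf 1_{[0,1)}$. Put $\phi(w)=\prod_{i\le m}\phi_1(w_i)$ for $w\in\mathbb R^m$. Then $0\le\phi\le1$, its support is $[0,3]^m$, and its gradient is Lipschitz with some constant $C_\phi$.

Convolving the identity $\mathbf 1_{[0,1)}(t)=\sum_{e=0}^{b-1}\mathbf 1_{[0,1)}(bt-e)$ and taking products gives
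$$\phi(w)=\sum_e\beta_e\,\phi(bw-e).\tag{7}$$
This sum has at most $(3b)^m$ terms, all with $\beta_e>0$. Integration shows that $\sum_e\beta_e=b^m$.

**A tree of bumps.** Let $J$ be the least integer with $b^{DJ}\ge2n$. Put $\eta=b^{-2J}$ and $\bar\alpha_l=\eta(2b)^{J-l}$ for $0\le l\le J$. A *level-$l$ bump* is a function $\alpha\phi(b^lw-e)$ with amplitude $0<\alpha\le\bar\alpha_l$.

Split $\phi$ into $\lceil1/\bar\alpha_0\rceil$ equal level-0 bumps. To obtain the children of a level-$l$ bump, expand it by (7) and split each term into the least possible number of equal level-$(l+1)$ bumps. Each bump is the sum of its children, and its support contains theirs.

The total amplitude at level $l$ is $b^{ml}$. Let $n_l$ be the number of level-$l$ bumps, and let $I_l=b^{ml}/\bar\alpha_l$. Then
$$I_0\ge1,\qquad I_{l+1}=2b^{m+1}I_l\ge2(3b)^mI_l,\qquad I_J=b^{DJ}.$$
Since $n_0=\lceil I_0\rceil$ and $n_{l+1}\le(3b)^mn_l+I_{l+1}$, induction gives $n_l\le2I_l$.

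List the level-$J$ bumps in depth-first order as $\psi_1,\psi_2,\dots$. Let $\alpha_i\le\eta$ be the amplitude of $\psi_i$, and let $w_i$ be its maximizer.

**Convexity.** The sum $\Psi_i=\sum_{i'<i}\psi_{i'}$ consists of a fraction of $\phi$ and, for each $l<J$, some children of a single level-$l$ bump. We have $\bar\alpha_lb^{2l}=(2/b)^{J-l}\le2^{l-J}$. So $\nabla\Psi_i$ is Lipschitz with constant at most
$$C_\phi\Big(1+\sum_{l<J}b^m\bar\alpha_l\,b^{2l+2}\Big)\le C_\phi(1+b^{m+2})=:C_1 .$$
Hence $f_i(w)=\frac{C_1}2\|w\|^2-\Psi_i(w)$ is convex, and its gradient is $2C_1$-Lipschitz. Both $f_i$ and $\nabla f_i$ vanish at $0$. The vectors
$$u_i=(w_i,1),\qquad x_i=\big(\nabla f_i(w_i),\ f_i(w_i)-\langle\nabla f_i(w_i),w_i\rangle\big)$$
in $\mathbb R^{D-1}$ are therefore bounded by a constant.

The number $\langle u_i,x_j\rangle$ is the value at $w_i$ of the tangent plane to $f_j$ at $w_j$. It lies between $f_j(w_i)-C_1\|w_i-w_j\|^2$ and $f_j(w_i)$. For $i<j$ we have $f_i-f_j=\psi_i+\dots+\psi_{j-1}$, and so
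$$\alpha_i\max\phi\ \le\ \langle u_i,x_i-x_j\rangle\ \le\ (j-i)\eta+C_1\|w_i-w_j\|^2 .\tag{8}$$

**The numbers $Z_i$.** Let $\nu_l(i)\in\{1,\dots,n_l\}$ be the depth-first rank of the level-$l$ ancestor of $\psi_i$, with $\nu_J(i)=i$. Each $\nu_l$ is nondecreasing in $i$. Put
$$Z_i=\sum_{l=0}^Jb^{2(J-l)}\nu_l(i).$$
Since $I_{l+1}\ge2b^2I_l$, we have $Z_i\le4I_J$. For $i<j$ we have $Z_j-Z_i\ge j-i$.

Suppose that the ancestors of $\psi_i$ and $\psi_j$ first differ at level $l$. Then $Z_j-Z_i\ge b^{2(J-l)}$, and $w_i,w_j$ lie in a common cube of side $3b^{1-l}$. This gives $\|w_i-w_j\|^2\le9mb^2\eta(Z_j-Z_i)$. The right side of (8) is thus at most $(1+9mb^2C_1)\,\eta\,(Z_j-Z_i)$.

**Selection.** The level-$J$ amplitudes sum to $I_J\eta$. Those below $\eta/4$ sum to at most $I_J\eta/2$, and none exceeds $\eta$. So at least $I_J/2\ge n$ bumps have amplitude at least $\eta/4$. Keep $n$ of them, in their original order. For these bumps, the left side of (8) is at least $(\eta/4)\max\phi$.

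Finally, $2n\le I_J\le2b^Dn$ and $\eta=I_J^{-2/D}$. Rescale the vectors by a constant so that they lie in the unit ball, and take $\delta$ to be a sufficiently small constant multiple of $\eta$. Multiplying the $Z_i$ by a constant then gives the stated inequalities. ∎
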